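# Survey Before Descent: The Optimal Convergence Exponent of Parallel Federated Learning in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel federated learning (PFL) lets $N$ devices train on a stale model while the server aggregates. After $T$ rounds on a smooth nonconvex objective, its expected squared gradient norm is $O((NT)^{-1/2}+N/T)$. Sharper analyses improve the second term but keep the first. We show that the hypotheses of the PFL theorem allow a better exponent in both. For a model in $\mathbb R^d$ with $d\ge3$ and staleness $\delta$, a nonadaptive survey followed by PFL attains

$$\tilde O\Big((NT)^{-\frac12-\frac1{d+2}}+\frac{\delta}{T}(NT)^{-\frac2{d+2}}\Big).$$

The constants depend on the distance to a minimizer but not on $d$. For every $d\ge15$, we prove that no randomized algorithm improves the first term by more than logarithmic factors. The proof rests on a new nested hard function. It also shows that, without a bound on the distance to a minimizer, SGD and gradient descent are optimal up to logarithms already in dimension 15.

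## 1. Introduction

Federated learning (FL) trains one model from data that stay on many edge devices (McMahan et al., 2017). Zhang et al. (2023) introduced PFL, in which the server broadcasts before it aggregates, so that the two sides compute at the same time. They assume smooth objectives on $\mathbb R^d$, stochastic gradients with bounded variance and second moment, and the existence of a minimizer. Their Theorem 4 gives the rate $O((NT)^{-1/2}+N/T)$ for synchronous PFL. Their Theorem 7 gives $O((NT)^{-1/2})$ for staleness $\delta\le T^{1/4}/N^{3/4}$ and $T>N^3$. Two costs enter these rates:

– **Staleness.** Gradients are computed at outdated models. The analysis of delayed SGD by Stich & Karimireddy (2020), applied to the averaged gradient, reduces this cost to $O(\delta/T)$.

– **Sampling Noise.** The term $(NT)^{-1/2}$ persists in later methods for heterogeneous data and devices (Tyurin & Richtárik, 2023; Cheng et al., 2024; Maranjyan & Richtárik, 2025). It matches the lower bound of Arjevani et al. (2023).

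However, that lower bound, like the one of Carmon et al. (2020), lets the dimension grow with the number of gradient evaluations. The same holds for the recent finite-sum bound of Peng et al. (2026), who list fixed dimension as an open direction. These results do not determine the best rate for a model of a given size.

Fixed dimension has mainly been studied with exact oracles. Vavasis (1993) evaluates the objective on a grid in the unit cube and descends from the best point. This finds an $\epsilon$-stationary point in $O(\epsilon^{-2d/(d+2)})$ queries. Bubeck & Mikulincer (2020) give faster methods on the cube. For unconstrained problems, sharp results are known on the line (Chewi et al., 2023) and in the plane (Hollender & Zampetakis, 2023). We know of no matching bounds for noisy gradients in higher fixed dimensions.

We add a *survey* stage to PFL, which carries Vavasis's warm start over to noisy, heterogeneous gradients without function values. Our main technical contribution is the proof that the resulting exponent is optimal. The results have the following features:

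– **A Faster Rate under the Same Hypotheses.** The exponent $1/2$ becomes $1/2+1/(d+2)$, and the staleness term also shrinks polynomially. Up to an absolute constant, the bound is never worse than that of Stich & Karimireddy (2020).

– **Optimality.** For every $d\ge15$, the new leading term is optimal up to logarithms among all randomized algorithms, even with identical devices and no staleness.

– **Hardness in Constant Dimension.** If the distance to a minimizer is unrestricted, the classical exponents of SGD and gradient descent cannot be improved in any dimension $d\ge15$.

## 2. Methodology

We minimize $f=\frac1N\sum_{i=1}^N f^{(i)}$ over $\mathbb R^d$, starting from $\omega_{\rm in}$. In each of $T$ clocks, each device $i$ can evaluate one unbiased stochastic gradient $\nabla F^{(i)}$ of $f^{(i)}$ on a fresh sample. This is the accounting of Avdiukhin & Kasiviswanathan (2021), whose analysis Zhang et al. follow.

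A result computed in one clock becomes usable after $\delta\ge1$ further clocks. Synchronous PFL has $\delta=1$. We write $n=NT$. The letters $C,c_0$ denote positive absolute constants that may change between occurrences.

### 2.1. Parallel Federated Learning with a Survey

Let $R$ bound the distance from $\omega_{\rm in}$ to a minimizer, and let $\mathcal B$ be the closed ball of radius $R$ about $\omega_{\rm in}$.

#### 2.1.1. Survey Stage

Put $q=\lceil16\ln n\rceil$. Let $J\ge1$ be the largest integer with

$$4q\,3^d\,2^{J(d+2)}\le n/16,\tag{1}$$

and let $J=0$ if there is none. The survey works as follows:

– **Nets:** Set $\mathcal N_0=\{\omega_{\rm in}\}$. For $1\le j\le J$, let $\mathcal N_j$ be a maximal $R2^{-j}$-separated subset of $\mathcal B$. Join each $x\in\mathcal N_j$ to a nearest $x'\in\mathcal N_{j-1}$. These level-$j$ edges form a rooted tree.

– **Broadcasting:** Each level-$j$ edge gets $q$ groups of $m_j=4^J6^{J-j}$ tasks. Each task goes to an independent, uniformly random device. If some device would get more than $T/4$ tasks, the survey is abandoned and returns $\omega_{\rm in}$.

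– **Local Computation:** For a task on $(x',x)$, the device draws a uniform point $p$ on the segment and uploads the scalar $\langle\nabla F^{(i)}(p),x-x'\rangle$.

– **Global Aggregation:** The server labels each edge by the median of its $q$ group means. It returns a point $\omega_0\in\mathcal N_J$ whose path from the root has the smallest label sum.

#### 2.1.2. Descent Stage

Set $\omega_1=\omega_0$ and run $M=\lfloor T/(2\delta)\rfloor$ blocks of $\delta$ clocks. In block $t=0,\dots,M-1$, all devices evaluate gradients at $\omega_t$. With $g_t$ the mean of these $N\delta$ gradients, the server computes

$$\omega_{t+2}=\omega_{t+1}-\gamma g_t\tag{2}$$

while the devices work on block $t+1$. This is synchronous PFL with minibatches.

#### 2.1.3. Comparison of the Two Stages

All survey tasks are fixed in advance, so staleness delays that stage only once. The descent stage pays for staleness in every block, but the survey leaves it less height to descend. If $T\ge4\delta$, the two stages use at most $T/4+\delta+T/2\le T$ clocks.

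### 2.2. Convergence Analysis

We use the hypotheses of Zhang et al. (2023):

- **Smoothness:** Each $f^{(i)}$ has an $L$-Lipschitz gradient.
- **Bounded second moment:** $\mathbb E\|\nabla F^{(i)}(x)\|^2\le G^2$ for all $i,x$.
- **Bounded variance:** $\mathbb E\|\nabla F^{(i)}(x)-\nabla f^{(i)}(x)\|^2\le\sigma^2$ for all $i,x$.
- **Minimizer:** $f$ has a minimizer $\omega^\star$. We let $\Delta\ge f(\omega_{\rm in})-f(\omega^\star)$ and $R\ge\|\omega_{\rm in}-\omega^\star\|$.

Proofs are given in Appendix A.

**– Analysis for the Upper Bound.** We assume $d\ge3$ and $T\ge\max\{4\delta,22\ln n\}$.

**Definition 1 (Effective Gap)** *For a sufficiently large absolute constant $C_0$, let*

$$\Delta_n=\min\Big\{\Delta,\;C_0(LR^2+GR)\Big(\frac{\ln n}{n}\Big)^{\frac2{d+2}}\Big\}.$$

*If $\Delta_n=\Delta$, the survey is skipped and $\omega_0=\omega_{\rm in}$.*

**Proposition 2 (Gap Bound)** *We have $\mathbb E f(\omega_0)-f(\omega^\star)\le\Delta_n$.*

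**Theorem 3** *Let $\gamma=\min\{1/(4L),\sqrt{N\delta\Delta_n/(L\sigma^2M)}\}$. Then*

$$\frac1M\sum_{t=0}^{M-1}\mathbb E\|\nabla f(\omega_t)\|^2\le16\sigma\sqrt{\frac{L\Delta_n}{NT}}+\frac{64\,\delta L\Delta_n}{T}.\tag{3}$$

The left side is the expected error of a uniformly chosen iterate. If $R$ is unknown, one can run the method with $R=\ln n$. For any fixed problem this choice is valid once $n$ is large, and it costs only logarithmic factors.

**– Analysis for the Lower Bound.** Lower bounds for local search hide a descending random path (Aldous, 1983), often with one coordinate serving as a clock (Zhang, 2009). Smoothness obstructs this approach. A valley of depth $s$ must have width at least of order $\sqrt s$, so it can be followed with long steps.

We therefore let the valley widen repeatedly into a *room*. The floor of the room slopes back toward its entrance, and its exit is hidden. The way to the exit is a narrower valley of the same kind, cut into the floor. Only $O(\log\log s)$ levels are needed, and all of them use the same coordinates.

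Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, where $t$ is now a spatial coordinate. Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Let $s_*$ be a sufficiently large absolute constant.

**Definition 4 (Random Route)** *Given $s\ge18s_*^{5/4}$, iterate $u\mapsto u/(5\lceil u^{1/5}\rceil)$ from $u=s$. List the values that are at least $s_*$ as $s_0<\dots<s_K=s$, so that $K\ge1$. Put*

$$\nu_k=\lceil s_k^{1/5}\rceil,\qquad w_k=s_k^{1/2},\qquad r_k=s_k^{16/25}.$$

*The interval $[0,s]$ is a **run** of level $K$. A run of level $k\ge1$ consists of $\nu_k$ consecutive **visits**. Each visit consists of five **phases** of length $s_{k-1}$, and its third phase is a run of level $k-1$. Within a phase, $\mu(t)$ denotes $\psi$ of the fraction of that phase elapsed.*

*The **route** $c:\mathbb R\to\mathbb R^{d-1}$ is continuous, is zero for $t\le0$, and moves only during first phases. Each visit of a level-$k$ run has a **station** $z=o+\xi$. Here $o$ is the value of $c$ at the start of the run, and $\xi$ is an independent uniform point of the ball of radius $s_{k-1}$ about zero. During the first phase of the visit, $c=(1-\mu)p+\mu z$, where $p$ is the value of $c$ at the start of the visit. The **exit** of a run is the displacement of $c$ over it.*

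**Definition 5 (Nested Rooms)** *Let $W_k(y;z,\rho)=1-\psi((\|y-z\|-\rho)/w_k)$. For $0\le k\le K$, define the **well***

$$V_k(t,y)=\begin{cases}
W_k(y;z,\mu r_k)&\text{in phase 2},\\
W_k(y;z,r_k)&\text{in phase 3},\\
(1-\mu)W_k(y;z,r_k)+\mu W_k(y;c(t),0)&\text{in phase 4},\\
W_k(y;c(t),0)&\text{at all other }t.
\end{cases}$$

*The phases are those of a level-$k$ visit with station $z$. In the last case we call level $k$ **closed**.*

*Fix two $C^2$ functions with values in $[1,10]$:*

- *$a$, defined on $[0,5]$, equals $5$ near both endpoints and has $a'=2$ on $[1,4]$.*
- *$a_*$, defined on $\mathbb R$, is nondecreasing, has $a_*'=2$ on $[-2,1]$, and has $a_*'=0$ outside $[-3,2]$.*

*For $k<K$, put $A_k(t)=s_k\,a((t-t_0)/s_k)$ on a level-$(k+1)$ visit starting at $t_0$, and $A_k=5s_k$ elsewhere. Put $A_K(t)=s\,a_*(t/s)$, $A_{-1}=0$ and $D_k=A_k-A_{k-1}$. With $\eta(u)=2\int_0^u\psi$, set*

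$$\beta(t,y)=t+\eta\big(\sqrt{1+\|y\|^2}-t-s\big),\qquad u_k=D_kV_k,\qquad \Phi=\beta-\sum_{k=0}^Ku_k.$$

The functions $\beta$ and $D_k$ are not random.

**Proposition 6 (Slope Bound)** *There is an absolute constant $\kappa>0$ such that, for every route:*

1. *$\beta$ and each $u_k$ have $C$-Lipschitz gradients. Moreover, $\|\nabla\beta\|\le C$, $\|\nabla u_k\|\le Cw_k$ and $\Phi\ge-11s$.*
2. *$\|\nabla\Phi(t,y)\|\ge\kappa$, unless $t>s$ and $\|y-c(s)\|\le w_K$.*

A *probe* $(j,t,y)$ returns the value and gradient of $V_j$ at $(t,y)$. We assign it the *price* $1/s_j$, since deeper wells are easier to see through noise. A probe of a level-$k$ run has $j\le k$ and $t$ in that run. Let

$$b_1=\frac1{2s_1},\qquad b_k=\frac{(\nu_k-1)b_{k-1}}4,\qquad\Lambda_k=18s_k^{9/4},\qquad\tau_k=9s_k^{5/8}.$$

**Proposition 7 (Search Bound)** *Let $d\ge15$ and $1\le k\le K$. Suppose a randomized procedure adaptively probes a level-$k$ run that starts from $c=0$, pays at most $b_k$, and lists at most $\Lambda_k$ points. The probability that a listed point lies within $\tau_k$ of the exit is at most $1/4$. Moreover, $b_K\ge c_0s/\ln^{17}s$.*

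**Theorem 8** *Let $d\ge15$ and $s\ge18s_*^{5/4}$. For every randomized algorithm using at most $n$ stochastic gradients, there is a problem on $\mathbb R^d$ that satisfies the four hypotheses and on which its output $\hat\omega$ obeys*

$$\mathbb E\|\nabla f(\hat\omega)\|^2\ge\frac{c_0}{\ln^{18}s}\min\Big\{\frac{\min(\sigma,G)^2s}{n},\ \frac{\min(L\Delta,G^2)}{s},\ \frac{L^2R^2}{s^{1+4/d}}\Big\}.\tag{4}$$

*All devices in this problem have the same data distribution.*

Taking $s=n^{d/(2d+4)}$ matches the first term of Theorem 3.

**Corollary 9 (Optimal Exponent)** *Fix $L,\sigma,G,\Delta,R>0$. Let $d\ge15$, let $n=NT$ be sufficiently large, and suppose that*

$$T\ge\max\{4\delta,22\ln n\},\qquad N\delta^2\le T(n/\ln n)^{2/(d+2)}.$$

*Then the minimax value $\mathcal E$ of $\mathbb E\|\nabla f(\hat\omega)\|^2$ satisfies*

$$\frac{n^{-\frac12-\frac1{d+2}}}{\ln^{18}n}\ \lesssim\ \mathcal E\ \lesssim\ n^{-\frac12-\frac1{d+2}}(\ln n)^{\frac1{d+2}},$$

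*with constants independent of $d,N,T,\delta$.*

If $R$ is unrestricted, the choice $s=\sqrt n$ in (4) gives $\Omega(n^{-1/2}/\ln^{18}n)$. Hence every polynomial improvement of the leading term must involve $R$ when $d\ge15$.

## 3. Comparison of Rates

Table 1 compares the guarantees. For large $T$, Corollary 9 covers the whole range in which Zhang et al. (2023) obtain the rate $(NT)^{-1/2}$.

*Table 1. Rates with $n=NT$. Problem constants and logarithms are omitted.*

| Result | Rate | Leading term dominates when |
|---|---|---|
| Zhang et al., Theorem 4 ($\delta=1$) | $n^{-1/2}+N/T$ | $T\ge N^3$ |
| Zhang et al., Theorem 7 | $n^{-1/2}$ | $T\ge N^3\delta^4$ (assumed) |
| Stich & Karimireddy (2020) | $n^{-1/2}+\delta/T$ | $T\ge N\delta^2$ |
| **Theorem 3** ($d\ge3$) | $n^{-\frac12-\frac1{d+2}}+\frac\delta Tn^{-\frac2{d+2}}$ | $T\ge N\delta^2n^{-\frac2{d+2}}$ |
| **Theorem 8** (lower bound, $d\ge15$) | $n^{-\frac12-\frac1{d+2}}$ | holds for all $N,\delta$ |

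**Scope.** The gain is asymptotic. It becomes substantial only when $\ln n$ exceeds $d$, so we claim no practical speedup for large networks and report no experiments. Theorem 8 shows that, up to logarithms, every algorithm has this limitation. We do not claim optimality for $d<15$, or when the staleness term dominates.

## 4. Conclusion

Under the hypotheses of the PFL theorem, a nonadaptive survey raises the convergence exponent from $1/2$ to $1/2+1/(d+2)$ and tolerates more staleness. The nested rooms show that this exponent is optimal for every $d\ge15$. Smaller dimensions and the optimal staleness term are not settled here.

## A. Convergence Analysis

### Proof for the Upper Bound

**Proposition 2 (Gap Bound).**

*Proof:* We combine the standard chaining and median-of-means arguments. Comparing volumes gives $|\mathcal N_j|\le(3\cdot2^j)^d$. Since $6/2^d\le3/4$, the number of tasks is at most

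$$q\sum_{j=1}^J3^d2^{jd}4^J6^{J-j}\le4q\,3^d2^{J(d+2)}.$$

By (1), this is at most $n/16$ when $J\ge1$. There are no tasks when $J=0$. Each device's load is therefore binomial with mean at most $T/16$. By the Chernoff bound, the survey is abandoned with probability at most $N(e/4)^{T/4}\le Ne^{-T/11}\le1/n$.

For the analysis, let all tasks be executed even in that event. A task on a level-$j$ edge $(x',x)$ has mean $f(x)-f(x')$ and second moment at most $(GR2^{1-j})^2$. By Chebyshev's inequality, each group mean has, with probability at least $3/4$, error at most

$$e_j=\frac{2GR2^{1-j}}{\sqrt{m_j}}=4GR\,4^{-J}(2/\sqrt6)^{J-j}.$$

By Hoeffding's inequality, the median has a larger error with probability at most $e^{-q/8}\le n^{-2}$. There are at most $n$ edges. So with probability at least $1-1/n$, the path sum to every $x\in\mathcal N_J$ is within $\sum_je_j\le22GR\,4^{-J}$ of $f(x)-f(\omega_{\rm in})$.

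Some point of $\mathcal N_J$ lies within $R2^{-J}$ of $\omega^\star$, and $\nabla f(\omega^\star)=0$. Outside the two failure events, therefore,

$$f(\omega_0)-f(\omega^\star)\le(LR^2/2+44GR)\,4^{-J}.$$

In all cases $\omega_0\in\mathcal B$, so the gap is at most $2LR^2$. The failures thus add at most $4LR^2/n$ to its expectation. Finally, (1) fails at $J+1$, which gives

$$4^{-J}\le4(64q\,3^d/n)^{2/(d+2)}\le C(\ln n/n)^{2/(d+2)}.\qquad\square$$

**Theorem 3.**

*Proof:* This step is the argument of Stich & Karimireddy (2020) for delay one. Put $h_t=\mathbb E\|\nabla f(\omega_t)\|^2$ and $v=\sigma^2/(N\delta)$. Given the survey and $g_0,\dots,g_{t-1}$, both $\omega_t$ and $\omega_{t+1}$ are fixed, and $g_t$ has mean $\nabla f(\omega_t)$ and variance at most $v$. Smoothness and the inequality $2\langle x,x'\rangle\ge\|x'\|^2-\|x-x'\|^2$ give

$$\mathbb Ef(\omega_{t+2})\le\mathbb Ef(\omega_{t+1})-\frac\gamma2h_t+\frac{\gamma L^2}2\mathbb E\|\omega_{t+1}-\omega_t\|^2+\frac{L\gamma^2}2(h_t+v).$$

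The expected squared distance is zero for $t=0$ and at most $\gamma^2(h_{t-1}+v)$ afterwards. Summing over $t$, and using $L\gamma\le1/4$ and Proposition 2, we get

$$\frac1M\sum_{t<M}h_t\le\frac{4\Delta_n}{\gamma M}+4L\gamma v\le\frac{16L\Delta_n}{M}+8\sqrt{\frac{L\Delta_nv}{M}}.$$

Since $M\ge T/(4\delta)$, this proves (3). $\square$

### Proof for the Lower Bound

We first record some consequences of Definition 4. For $k\ge1$,

$$s_k^{4/5}/10\le s_{k-1}\le s_k^{4/5}/5,\qquad s_k\le18s_{k-1}^{5/4}.\tag{5}$$

Put $s_{-1}=0$. For large $s_*$, (5) implies

$$w_k\le r_k\le s_{k-1}\le s_k/20,\qquad 2s_{k-2}+3r_{k-1}+w_k<r_k.\tag{6}$$

Consequently $s_k/2\le D_k\le10s_k$, $|D_k'|+|D_k''|\le C$, $\sum_k1/s_k\le2/s_*$ and $\sum_kw_k\le2w_K$.

On a level-$k$ run we have $\|c-o\|\le2s_{k-1}$. Indeed, induction gives $\|c-z\|\le2s_{k-2}$ in phases 2–5, and phase 1 takes convex combinations. It follows that

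$$V_k\text{ and }\nabla V_k\text{ vanish when }\|y-c(t)\|>3r_k.\tag{7}$$

If level $k$ is closed, they vanish already when $\|y-c(t)\|>w_k$. In a first phase of level $k$, we also have $\|c'\|\le C$ and $\|c''\|\le C/s_{k-1}$.

**Proposition 6 (Slope Bound).**

*Proof of part 1:* On $\rho\ge0$, the first derivatives of $W_k(y;z,\rho)$ are bounded by $C/w_k$ and are $C/w_k^2$-Lipschitz. The curvature of the norm causes no difficulty, because $\psi'(u)\le6\max(u,0)$ implies

$$\frac{\psi'((\|y-z\|-\rho)/w_k)}{w_k\|y-z\|}\le\frac6{w_k^2}.$$

When $V_k$ depends on $c(t)$, the route can move only in first phases of level at least $k$. Hence the centers and radii appearing in $V_k$ have first derivatives at most $C$ and second derivatives at most $C/w_k$. The mixing weight in phase 4 satisfies $|\mu'|\le C/w_k$ and $|\mu''|\le C/w_k^2$. The formulas join in a $C^1$ manner, since $\psi'(0)=\psi'(1)=0$.

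Thus $\nabla V_k$ is bounded by $C/w_k$ and is $C/w_k^2$-Lipschitz. The product rule gives the claims for $u_k$.

The claims for $\beta$ follow from $0\le\eta'\le2$ and $0\le\eta''\le3$. Since $\eta(u)\ge u-1/2$, we have $\beta\ge-s$. Also $\sum_ku_k\le A_K\le10s$, so $\Phi\ge-11s$.

*Proof of part 2:* For $t\le-2s$, we have $\partial_t\Phi=-1-A_K'V_K\le-1$.

For $t>s$ and $\|y-c(s)\|>w_K$, we have $\nabla\Phi=\nabla\beta$. Here either $\eta'=0$ or $\|y\|>1$. In both cases $\|\nabla\beta\|^2\ge(1-\eta')^2+\eta'^2/2\ge1/3$.

Now let $-2s\le t\le s$. We first show that the $y$-gradients do not cancel:

$$\|\nabla_y\Phi\|=\|\nabla_y\beta\|+\sum_k\|\nabla_yu_k\|.\tag{8}$$

In phases 3 and 4, the piece $W_k(y;z,r_k)$ varies only on the wall $r_k<\|y-z\|<r_k+w_k$. By (6) and (7), all lower wells and the piece $W_k(y;c(t),0)$ are supported in $\|y-z\|<r_k$. So these walls are disjoint, and no other piece varies on any of them.

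Every remaining piece is centered at $c(t)$, and contributes a nonnegative multiple of $y-c(t)$ to $\nabla_y\Phi$. For $t\le0$, so does $\beta$. For $t\ge0$, the gradient $\nabla_y\beta$ vanishes on $\|y\|\le s-1$, which contains the supports of all wells. This proves (8).

Assume $\|\nabla_y\Phi\|\le\kappa$. We show that $|\partial_t\Phi|\ge1/2$.

The closed levels are $0,\dots,\ell$ for some $\ell\ge0$. For every $k\ge\ell$ we have $A_k'=2$, because either $k=K$ or level $k+1$ is in one of phases 2–4. Hence

$$D_k'=0\quad(k>\ell),\qquad\sum_{k\le\ell}D_k'=2.\tag{9}$$

Outside phase 4, a well changes only through its center or radius, so $|D_k\partial_tV_k|\le C\|\nabla_yu_k\|$. At most one level $k$ is in phase 4. It contributes to $\partial_t\Phi$ the term

$$X=D_k\mu'\,\big[W_k(y;z,r_k)-W_k(y;c(t),0)\big]\ge0.$$

Put $X=0$ if there is no such level. By (8) and (9),

$$\partial_t\Phi=1-\eta'-\sum_{k\le\ell}D_k'V_k+X+O(\kappa).\tag{10}$$

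*Case $\|y-c(t)\|\le1$.* Every closed level has $1-V_k\le3/s_k$, and similarly $X\le45/s_*$. Equations (9) and (10) give $\partial_t\Phi\le-1+C(\kappa+1/s_*)$.

*Case $\|y-c(t)\|>1$.* For a closed level $k$, put $u=\|y-c(t)\|/w_k$. By (8) and $D_k\ge s_k/2$, we have $\psi'(u)\le2\kappa/w_k$. On $[0,1/2]$ we have $\psi'(u)\ge3u$, so $\kappa\le1$ forces $u>1/2$. It follows that

$$V_k=1-\psi(u)\le\psi'(u)^2/3\le2/s_k.$$

If $\eta'>0$, then $\|y\|>1$, so $\eta'\le\sqrt2\,\|\nabla_y\beta\|\le2\kappa$. Now (10) gives $\partial_t\Phi\ge1-C(\kappa+1/s_*)$.

Taking $\kappa$ small and $s_*$ large completes both cases. $\square$

**Proposition 7 (Search Bound).**

*Proof:* Put $m=d-1\ge14$. By (5), for large $s_*$,

$$\nu_ks_k^2\Big(\frac{6r_k}{s_{k-1}}\Big)^m\le2s_k^{11/5}\big(60s_k^{-4/25}\big)^{14}\le\frac1{12},\tag{11}$$

$$\Lambda_k\Big(\frac{\tau_k}{s_{k-1}}\Big)^m\le18s_k^{9/4}\big(90s_k^{-7/40}\big)^{14}\le\frac1{12}.\tag{12}$$

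We may fix the randomness of the procedure and enforce its budget and list size on every sequence of answers. Since $b_k\le s_k$, it makes at most $s_k^2$ probes.

We use induction on $k$. For $k=1$ no probe is affordable. The exit is uniform in a ball of radius $s_0$, so (12) proves the claim.

Let $k\ge2$ and $\nu=\nu_k$. Denote the stations by $z_1,\dots,z_\nu$. Let $\mathcal R_i$ be the level-$(k-1)$ run inside visit $i$, translated to start from zero, and let $E_i$ be its exit. All the $z_i$ and $\mathcal R_i$ are independent. The exit of the whole run is $z_\nu+E_\nu$.

*Step 1: truncated executions.* For $1\le i<\nu$, *zone $i$* consists of phases 4 and 5 of visit $i$ and the first half of phase 1 of visit $i+1$. We distinguish two kinds of probes $(j,t,y)$:

- A probe *touches $i$* if $t$ is in zone $i$ and $\|y-c(t)\|\le w_k$.
- A probe is *$i$-lucky* if $t$ is beyond zone $i$ and $\|y-c(t)\|\le3r_k$.

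The *$i$-truncated* answer to a probe is the true one for $t$ up to the end of phase 3 of visit $i$. In phase 4 of that visit, it uses $(1-\mu)W_k(y;z_i,r_k)$ in place of $V_k$. All other later answers are zero. By (7) and the sentence after it, this answer is correct for every probe that neither touches $i$ nor is $i$-lucky.

The execution that receives only $i$-truncated answers depends only on $z_1,\mathcal R_1,\dots,z_i,\mathcal R_i$. For each $t$ beyond zone $i$, there is an index $i'>i$ such that $c(t)$ is a multiple of $z_{i'}$, with coefficient at least $1/2$, plus a vector independent of $z_{i'}$. Specifically, $i'$ is the previous visit if $t$ is in the first half of a level-$k$ first phase, and the current visit otherwise.

Each probe of this execution is therefore $i$-lucky with probability at most $(6r_k/s_{k-1})^m$. Let $\mathcal E_1$ be the event that, for some $i$, the $i$-truncated execution makes an $i$-lucky probe. By (11), $\Pr(\mathcal E_1)\le1/12$.

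Let $\mathcal E_2$ be the event that the $(\nu-1)$-truncated execution lists a point within $\tau_k$ of $z_\nu+E_\nu$. Its list and $E_\nu$ are jointly independent of $z_\nu$, so $\Pr(\mathcal E_2)\le1/12$ by (12).

Outside $\mathcal E_1$, the true and the $i$-truncated executions issue the same probes, up to and including the first one that touches $i$. A probe that touches a later index is $i$-lucky. So the true execution touches the indices in order. Outside $\mathcal E_1\cup\mathcal E_2$, it can succeed only by touching all of $1,\dots,\nu-1$.

*Step 2: most touches are expensive.* Define a staged execution as follows. Stage $i$ receives $i$-truncated answers until a probe touches $i$. That probe is answered truthfully and ends the stage. Outside $\mathcal E_1$, the staged execution agrees with the true one through stage $\nu-1$.

Let $\mathcal F_i$ be generated by $z_1,\dots,z_\nu$ and $\mathcal R_1,\dots,\mathcal R_i$. The staged execution through stage $i$ is $\mathcal F_i$-measurable. Let $Y_i$ indicate that stage $i$ is completed at a price of at most $b_{k-1}$. We claim that

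$$\Pr(Y_i=1\mid\mathcal F_{i-1})\le1/4.\tag{13}$$

Given $\mathcal F_{i-1}$, and provided stage $i$ is reached, we build a procedure for $\mathcal R_i$. It continues from the start of stage $i$ with $i$-truncated answers, and stops before the price exceeds $b_{k-1}$. The only answers it cannot compute itself are those to probes of level below $k$ in phase 3 of visit $i$. After translation by $z_i$, these are probes of $\mathcal R_i$ at the same price.

In zone $i$, we have

$$c(t)=(1-\theta)(z_i+E_i)+\theta z_{i+1}$$

for a known $\theta=\theta(t)\in[0,1/2]$. For each probe in that zone, the new procedure lists the point $(y-\theta z_{i+1})/(1-\theta)-z_i$. By (5), it lists at most $b_{k-1}s_k\le\Lambda_{k-1}$ points. If $Y_i=1$, one of them is within $2w_k\le\tau_{k-1}$ of $E_i$. The induction hypothesis gives (13).

If all $\nu-1$ stages are completed within the budget $b_k$, then $\sum_iY_i\ge3(\nu-1)/4$. By (13) and a union bound over subsets, this has probability at most

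$$2^{\nu-1}4^{-3(\nu-1)/4}=2^{-(\nu-1)/2}\le1/12.$$

Adding the three probabilities completes the induction.

*Step 3: the size of $b_K$.* By (5), $(5/4)^K\le\ln s$, so $40^K\le\ln^{17}s$. The stopping rule in Definition 4 and (5) bound $s_0$ and $s_1$ by absolute constants. Since $(\nu_k-1)/4\ge s_k/(40s_{k-1})$,

$$b_K\ge\frac{s}{2s_1^2\,40^{K-1}}\ge\frac{c_0s}{\ln^{17}s}.\qquad\square$$

**Theorem 8.**

*Proof:* *Step 1: a nearby minimizer.* Independently of the route, draw $x^\circ$ uniformly from the ball of radius $R_0=2s^{1/2+2/d}$ about the origin of $\mathbb R^d$. Add the function

$$13s\,\big[1-\psi(\|x-x^\circ\|/w_K)\big]\tag{14}$$

to $u_K$. Denote the resulting functions by $\tilde u_k$ and $\tilde\Phi$. The derivative bounds of Proposition 6 still hold.

Since $R_0\le s/4$, we have $\Phi(x^\circ)\le s$, and hence $\tilde\Phi(x^\circ)\le-12s$. Outside the ball of radius $w_K$ about $x^\circ$, we have $\tilde\Phi=\Phi\ge-11s$. So $\tilde\Phi$ has a global minimizer in that ball, of norm at most $3s^{1/2+2/d}$. Also $\tilde\Phi(0)-\min\tilde\Phi\le24s$.

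*Step 2: the oracle.* We apply the Bernoulli masking of Arjevani et al. (2023) separately to each level. Put

$$p_k=\min\Big\{1,\frac{b_Ks_k}{16n(K+1)}\Big\}.$$

At each call, draw independent $B_k\sim\mathrm{Bernoulli}(p_k)$ and return

$$\nabla\beta(x)-\sum_{k=0}^K\frac{B_k}{p_k}\nabla\tilde u_k(x).$$

This vector is unbiased for $\nabla\tilde\Phi(x)$. Its variance is at most $\sum_kCs_k(1-p_k)/p_k\le C(K+1)^2n/b_K$.

*Step 3: the output is not stationary.* Order the calls of all devices consistently with time. Charge $1/s_k$ whenever $B_k=1$. The expected total charge is at most $b_K/16$, so it exceeds $b_K$ with probability at most $1/16$.

Consider a reference execution with the same coins, in which (14) is omitted and all wells are replaced by zero for $t>s$. Stop it before its charge exceeds $b_K$. The wells are deterministic for $t<0$, so this execution can be simulated by probes of the level-$K$ run with total price at most $b_K$.

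List its output, if there is one, and every answered query at which some $B_k=1$. The list has at most $s^2+1\le\Lambda_K$ points. Two events remain to be excluded:

- Some listed point has $\|y-c(s)\|\le w_K$. Since $w_K\le\tau_K$, Proposition 7 bounds this probability by $1/4$.
- Some listed point is within $w_K$ of $x^\circ$. The list is independent of $x^\circ$, so this has probability at most $(s^2+1)(w_K/R_0)^d\le1/16$.

With probability at least $1/2$, none of the three bad events occurs. Then every reference answer equals the true answer, so the two executions coincide. By Proposition 6, their output satisfies $\|\nabla\tilde\Phi\|\ge\kappa$. By averaging, some fixed route and point $x^\circ$ give expected squared gradient norm at least $\kappa^2/2$.

*Step 4: scaling.* Give every device the objective

$$f(\omega)=\alpha\lambda\,\tilde\Phi\big((\omega-\omega_{\rm in})/\lambda\big),\qquad\lambda=C(K+1)\alpha/L,$$

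and scale the oracle by $\alpha$. Then $f$ is $L$-smooth, and:

- the variance is at most $C\alpha^2(K+1)^2n/b_K$;
- $\|\nabla f\|^2\le C\alpha^2s$ everywhere;
- the initial gap is at most $C(K+1)\alpha^2s/L$;
- a minimizer lies within $C(K+1)\alpha s^{1/2+2/d}/L$ of $\omega_{\rm in}$.

Let $\alpha^2$ be the right side of (4), with a sufficiently small constant. Since $(K+1)^2\le C\ln s$ and $b_K\ge c_0s/\ln^{17}s$, these four quantities are at most $\min(\sigma,G)^2/2$, $G^2/2$, $\Delta$ and $R$, respectively. So all four hypotheses hold. Step 3, applied to the rescaled algorithm, gives $\mathbb E\|\nabla f(\hat\omega)\|^2\ge\alpha^2\kappa^2/2$. $\square$

**Corollary 9.**

*Proof:* Put $\varrho=(\ln n/n)^{1/(d+2)}$. Theorem 3 gives error $O(\varrho/\sqrt{NT}+\delta\varrho^2/T)$, and the first term dominates when $N\delta^2\varrho^2\le T$. For the lower bound, take $s=n^{d/(2d+4)}$ in (4). Then

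$$s/n=s^{-1-4/d}=n^{-1/2-1/(d+2)}\le1/s.\qquad\square$$

## B. Special Case of Exact Gradients

The same construction applies when $\sigma=0$ and $G,R$ are unrestricted, even if function values are available. Let $d\ge15$ and $n\ge3$. Take $s=C_1n\ln^{17}n$, with the absolute constant $C_1$ large enough that $s\ge18s_*^{5/4}$ and $b_K\ge n$. Use $\Phi$ without the term (14).

An exact query probes every level, at total price $\sum_k1/s_k\le1$. The reference execution of Step 3 therefore stays within its budget, and the output has $\|\nabla\Phi\|\ge\kappa$ with probability at least $3/4$. Scale as in Step 4 with $\alpha^2=L\Delta/(C(K+1)s)$. For every randomized algorithm making $n$ queries, this gives an $L$-smooth function on $\mathbb R^d$ with initial gap at most $\Delta$ and

$$\mathbb E\|\nabla f(\hat\omega)\|^2\ge\frac{c_0L\Delta}{n\ln^{18}n}.$$

Thus the $O(L\Delta/n)$ rate of gradient descent is optimal up to logarithms in every dimension $d\ge15$.
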